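\documentclass{elsart}

\usepackage{natbib}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\begin{document}
\begin{frontmatter}

\title{On the rates that the posterior mean and median inherit from the posterior distribution in white noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask how much of the convergence rate of a posterior distribution passes to its mean and median, in the Gaussian white noise model with a bounded prior that does not depend on the sample size. For every Besov ball with $s>\max(0,1/p-1/2)$ we construct such a prior whose posterior converges uniformly at the minimax rate $\epsilon_n=n^{-s/(2s+1)}$, while for infinitely many $n$ the mean squared error of the posterior mean is at least $\epsilon_n^{1/2}n^{-1/4}$, up to an arbitrarily slowly vanishing factor. We prove a matching upper bound. Thus a minimax posterior guarantees minimax mean squared error for its mean exactly when $s\le 1/4$. In probability, the mean inherits the minimax rate when $s\le 1/2$ and need not when $s>1$; the range in between is left open. The median inherits the rate in probability, but no rate in mean square.
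\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec:introduction}

The asymptotic theory of nonparametric Bayesian methods is mostly phrased in terms of the whole posterior. Given a prior $\Pi$ and data $X^n$ generated from $\beta^0$, the posterior is said to converge at rate $\epsilon_n$ if, for some constant $M$,
\begin{equation}\label{eqn:rate}
E_{\beta^0}\,\Pi(\|\beta-\beta^0\|>M\epsilon_n\,|\,X^n)\rightarrow 0 .
\end{equation}
General sufficient conditions were given by \citet{ggv00}, \citet{sw01} and \citet{gv07}.

Bayesian wavelet shrinkage was first studied through point estimates. \citet{aaa04} obtained the mean squared error over Besov balls of the posterior mean and median for the prior of \citet{ass98}. \citet{lian07} then studied (\ref{eqn:rate}) for that prior and for a sieve prior, and linked the two kinds of result twice. His corollary recovers the rates of the mean and median when the prior is restricted to an $l_2$ ball. His discussion argues that the posterior rate cannot be improved, on the principle that a posterior converges no faster than its mean. We investigate how far this corollary and this principle extend.

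It is known that (\ref{eqn:rate}) yields \emph{some} estimator with rate $\epsilon_n$ in probability \citep[Theorem 2.5]{ggv00}. The general results for the mean need more: the left side of (\ref{eqn:rate}) must vanish at a prescribed speed, such as $\epsilon_n$ or $\epsilon_n^2$. See \citet{sw01}, \citet[Section 5.1]{hrs15} and \citet{gz16}. This is harmless for upper bounds, since the usual proofs give exponential speed. For lower bounds it matters, since only (\ref{eqn:rate}) may be assumed. For Gaussian priors, whose posterior mean is linear, \citet{aw24} did turn the linear minimax bound into a lower bound on uniform posterior rates. Good point estimates coming from suboptimal posteriors are also known \citep{csv15,cm18}. We know of no earlier rate for the mean that follows from (\ref{eqn:rate}) alone for general priors, and of no earlier example of a fixed bounded prior with a minimax posterior and a polynomially slower mean.

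We give both, for bounded priors that do not depend on $n$. For mean squared error the two results match, and at the minimax rate the principle is valid exactly for smoothness $s\le 1/4$. The upper bound also shows that, for these priors and polynomial rates, the usual prior mass condition is necessary. This lets us confirm that the exponent of \citet{lian07} is sharp for his restricted priors with his choice of variances.

Section \ref{sec:mainresult} contains the model, the example and the upper bound. Section \ref{sec:discussion} comments on the assumptions and on what remains open.

\section{Main result}\label{sec:mainresult}

In an orthonormal wavelet basis the white noise model reads
\[
X_{jk}=\beta^0_{jk}+z_{jk}/\sqrt n,\qquad j\ge 0,\quad 0\le k<2^j,
\]
with independent standard normal $z_{jk}$. We write $\|\cdot\|$ for the $l_2$ norm. For $1\le p,q\le\infty$, $s>\max(0,1/p-1/2)$ and $B>0$, let
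\[
\Theta=B^s_{p,q}(B)=\Big\{\beta:\Big(\sum_{j\ge0}2^{j(s+1/2-1/p)q}\|\beta_{j\cdot}\|_p^q\Big)^{1/q}<B\Big\},
\]
with a supremum when $q=\infty$. The minimax rate on $\Theta$ is $n^{-s/(2s+1)}$ \citep{dj98}. For $0<\epsilon\le1$ the set $\Theta$ can be covered by $\exp(C\epsilon^{-1/s})$ balls of $l_2$ radius $\epsilon$ \citep{et96}.

A prior is \emph{bounded} if it is concentrated on an $l_2$ ball, and \emph{fixed} if it does not depend on $n$. We denote the posterior mean by $\hat\beta_n$ and the sequence of coordinatewise posterior medians by $\tilde\beta_n$. For a prior $\nu$ and real $t\ge0$ put
\begin{equation}\label{eqn:Z}
Z_\nu(t)=\int\exp\{\sqrt t\,\langle\theta,z\rangle-t\|\theta\|^2/2\}\,d\nu(\theta),
\end{equation}
so that $EZ_\nu(t)=1$. When the truth is $0$, the posterior at sample size $t$ has $\nu$-density equal to the integrand divided by $Z_\nu(t)$. The standard normal density and distribution function are $\phi$ and $\Phi$, and $C$ is a constant that may change from line to line.

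Our main result is the following example.

\begin{theorem}\label{thm:lower}
Let $\Theta$ be as above, let $\epsilon_n=n^{-s/(2s+1)}$, and let $\eta_n>0$ be any sequence tending to $0$. There is a fixed bounded prior for which (\ref{eqn:rate}) holds uniformly over $\beta^0\in\Theta$, and for which each of the following holds for infinitely many $n$:

(a) $\inf_{\beta^0\in\Theta}E_{\beta^0}\|\hat\beta_n-\beta^0\|^2\ge\eta_n\,\epsilon_n^{1/2}n^{-1/4}$;

(b) $\inf_{\beta^0\in\Theta}P_{\beta^0}(\|\hat\beta_n-\beta^0\|\ge\eta_n\,n^{-1/3}/\log n)\ge1/2$;

(c) $\inf_{\beta^0\in\Theta}E_{\beta^0}\|\tilde\beta_n-\beta^0\|^2\ge\eta_n$.
\end{theorem}

Remark: Take $\eta_n=1/\log(n+1)$. Since $\epsilon_n^{1/2}n^{-1/4}=n^{-(4s+1)/(8s+4)}$, the bound in (a) exceeds $\epsilon_n^2$ by a power of $n$ when $s>1/4$. The bound in (b) exceeds $\epsilon_n$ by a power of $n$ when $s>1$. Theorem \ref{thm:upper} shows that (a) is sharp for $s>1/4$, and that this loss can occur only along a subsequence.

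\textbf{Proof of Theorem \ref{thm:lower}.} The prior is a product of a minimax prior and a sequence of finite-dimensional priors, each of which misbehaves at one sample size.

Let $m$ be a positive integer and $0<\kappa\le1/8$. An \emph{$(m,\kappa)$-block} is a prior $\nu$ on some $\mathbb R^d$, concentrated on $\{\|\zeta\|\le\kappa\}$ and with an atom at $0$, such that under the truth $0$
\begin{equation}\label{eqn:block}
E\,\nu\big(\|\zeta\|>\epsilon_m1\{n\le8m\}\,\big|\,X^n\big)\le\kappa\qquad\mbox{for all }n\ge1 .
\end{equation}
Let $\hat\zeta_m$ be its posterior mean at sample size $m$. By Lemmas \ref{lemma:rem} and \ref{lemma:gue} below, for each $\kappa$ there is $c=c(\kappa)\in(0,1)$ such that, for all large $m$, each of the following properties holds under the truth $0$ for some $(m,\kappa)$-block:

(A) $E\|\hat\zeta_m\|^2>c\,\epsilon_m^{1/2}m^{-1/4}$.

(B) $P(\|\hat\zeta_m\|>c\,m^{-1/3}/\log m)>1/2$.

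(C) There is a vector $v$ with $\|v\|>c$ such that, with probability greater than $c$, we have $\nu(\zeta_l=v_l|X^m)>1/2$ for every $l$ with $v_l\ne0$.

For $i\ge1$ let $\kappa_i=8^{-i}$. Choose $(m_i,\kappa_i)$-blocks $\nu_i$ on $\mathbb R^{d_i}$, cycling through the three types, with $m_{i+1}\ge2m_i$ and $\eta_{m_i}\le c(\kappa_i)^3$.

We first adapt the blocks to small nonzero truths. For $0<\tau\le\kappa_i$, let $\nu_i^\tau$ be $\nu_i$ with its atom at $0$ spread uniformly over the ball of radius $\tau$. Let the truth be any $b$ with $\|b\|\le\tau$. For $\epsilon\le1$ the support of $\nu_i^\tau$ is covered by $(3/\epsilon)^{d_i}$ balls of radius $\epsilon$. Shrinking the $\tau$-ball towards $b$ by the factor $\epsilon/2$ gives
\[
\nu_i^\tau(\|\zeta-b\|\le\epsilon)\ge\nu_i(\{0\})(\epsilon/2)^{d_i}.
\]
Apply Lemma \ref{lemma:test} below with $\epsilon=\kappa_i\epsilon_n$. Since $n\epsilon_n^2/\log n\to\infty$, there is $T_i\ge m_i$, \emph{not depending on $\tau$ or $b$}, such that for $n>T_i$
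\begin{equation}\label{eqn:late}
E_b\,\nu_i^\tau(\|\zeta-b\|>8\kappa_i\epsilon_n|X^n)\le3\exp(-n\kappa_i^2\epsilon_n^2/2)\le\kappa_i .
\end{equation}

Now fix $n\le T_i$ and let $\tau\to0$. The law of the data under $b$ tends in total variation to its law under $0$, uniformly in $\|b\|\le\tau$. For fixed data, the integrated likelihood of the spread atom tends to that of the atom, and the rest of the prior is unchanged. Hence the posterior mean, and the posterior masses of sets bounded away from $0$, tend to those for $\nu_i$. By bounded convergence, Fatou's lemma and (\ref{eqn:block}), we can choose $\tau_i\le\kappa_i\epsilon_{T_i}$ so that two statements hold for all $\|b\|\le\tau_i$. First, at $n=m_i$ the prior $\nu_i^{\tau_i}$ with truth $b$ satisfies the inequality in (a), (b) or (c), according to its type. Second, for $n\le T_i$,
\begin{equation}\label{eqn:all}
E_b\,\nu_i^{\tau_i}(\|\zeta-b\|>r_{in}|X^n)\le2\kappa_i,\qquad r_{in}=\epsilon_{m_i}1\{n\le8m_i\}+8\kappa_i\epsilon_n .
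\end{equation}
By (\ref{eqn:late}), the bound (\ref{eqn:all}) holds for every $n$, and for each $i$ its left side tends to $0$ uniformly in $b$.

Since $\Theta$ is totally bounded, there are disjoint sets $I_1,I_2,\ldots$ of indices $(j,k)$ with $|I_i|=d_i$ and $\|\beta_{I_i}\|\le\tau_i$ for all $\beta\in\Theta$. Let $I_0$ be the set of remaining indices and $\Theta_0$ the projection of $\Theta$ onto them. On $I_0$ we use a net prior in the manner of \citet[Section 3]{ggv00}. Let $\Pi_0=\sum_{l\ge1}2^{-l}\Pi_{0,l}$, where $\Pi_{0,l}$ is uniform on a $2^{-l}$-net in $\Theta_0$ with at most $\exp(C2^{l/s})$ points. For $\epsilon\le1$, every $\epsilon$-ball centred in $\Theta_0$ has $\Pi_0$-mass at least $\exp(-C\epsilon^{-1/s})$. By Lemma \ref{lemma:test} with $\epsilon$ a large multiple of $\epsilon_n$, the prior $\Pi_0$ satisfies (\ref{eqn:rate}) uniformly on $\Theta_0$.

Let $\Pi$ be the product of $\Pi_0$ on $I_0$ and of the priors $\nu_i^{\tau_i}$ on $I_i$. It is fixed and bounded. Its marginal posterior on $I_i$ is the posterior of the $i$th factor given the data on $I_i$, so (a), (b) and (c) follow. Finally, $\sum_ir_{in}\le C\epsilon_n$ because $m_{i+1}\ge2m_i$. The sum over $i$ of the left sides of (\ref{eqn:all}) tends to $0$ uniformly on $\Theta$, by dominated convergence. A union bound gives (\ref{eqn:rate}). $\quad\Box$

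The first lemma is a finite-sample form of the standard rate theorem \citep{ggv00,gv07}. We include the proof because we need uniformity in the prior.

\begin{lemma}\label{lemma:test}
Suppose that $\nu$ is concentrated on a union of at most $e^{n\epsilon^2}$ balls of radius $\epsilon$, and that $\nu(\|\beta-\beta^0\|\le\epsilon)\ge e^{-n\epsilon^2}$. Then
\[
E_{\beta^0}\,\nu(\|\beta-\beta^0\|>8\epsilon|X^n)\le3e^{-n\epsilon^2/2}.
\]
\end{lemma}

\textbf{Proof.} Translate so that $\beta^0=0$, and put $\omega=n\epsilon^2$. Jensen's inequality on the $\epsilon$-ball gives $Z_\nu(n)\ge\exp(-3\omega/2+\sqrt n\langle\bar\theta,z\rangle)$ with $\|\bar\theta\|\le\epsilon$. So $Z_\nu(n)\ge e^{-5\omega/2}$ except with probability $e^{-\omega/2}$.

If a covering ball contains a point of norm above $8\epsilon$, then $\langle\theta,v\rangle\ge6\epsilon$ on that ball for some unit vector $v$. The event $\langle z,v\rangle>3\sqrt\omega$ has probability at most $e^{-9\omega/2}$. By a Gaussian shift, the contribution of the ball to $Z_\nu(n)$ has expectation at most $e^{-9\omega/2}$ on the complementary event. Summing over the balls gives the bound $e^{-\omega/2}+e^{-7\omega/2}+e^{-\omega}$. $\quad\Box$

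In the next two proofs we rescale to $\theta=\sqrt m\,\zeta$ and $t=n/m$, which leaves the form of (\ref{eqn:Z}) unchanged. The block of type (A) is built on the random energy model of \citet{derrida81}, just past its critical point.

\begin{lemma}\label{lemma:rem}
For each $\kappa\in(0,1/8]$ there is $c>0$ such that $(m,\kappa)$-blocks of types (A) and (C) exist for all large $m$.
\end{lemma}

\textbf{Proof.} Put $w=\sqrt m\,\epsilon_m$ and $R=\kappa\sqrt m/2$, so that $w\to\infty$ and $w=o(R)$. Fix $K\ge2$ with $\Phi(-K/12)\le\kappa/2$. Given a prior $\mu$ on the ball of radius $R$ in $\mathbb R^d$, define on $\mathbb R\times\mathbb R^d$
\[
\nu\ \propto\ \delta_w\otimes\delta_0+e^{-Kw}\,\delta_{-w}\otimes\mu+e^{-w^2}\,\delta_0\otimes\delta_0 .
\]
For large $m$ it is concentrated on the ball of radius $2R=\kappa\sqrt m$. Let $z_0$ be the noise in the first coordinate; it is independent of $Z_\mu$. The posterior weights of the three components are proportional to
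\[
A_1=e^{\sqrt t\,wz_0-tw^2/2},\qquad A_2=e^{-Kw-\sqrt t\,wz_0-tw^2/2}Z_\mu(t),\qquad A_3=e^{-w^2}.
\]

We check (\ref{eqn:block}) for large $m$, uniformly in $\mu$. Only the second component charges $\{\|\theta\|>w\}$. For $t\le8$ and $z_0\ge-K/12$ we have $K+2\sqrt t\,z_0\ge K/2$. Hence
\[
E\min(1,A_2/A_1)\le\Phi(-K/12)+e^{-Kw/2}\le\kappa .
\]
For $t>8$, the expected posterior mass outside the origin is at most
\[
E\sqrt{A_1/A_3}+E\sqrt{A_2/A_3}\le2e^{w^2/2-tw^2/8}\le2e^{-w^2/2}\le\kappa .
\]
So $\nu$ is a block.

From now on $t=1$. On the event $z_0\le-K$ we have $A_2/A_1\ge e^{Kw}Z_\mu$ and $A_2/A_3\ge e^{w^2/2}Z_\mu$. Thus for large $m$
\begin{equation}\label{eqn:dominate}
z_0\le-K\ \mbox{ and }\ Z_\mu\ge e^{-w}\quad\Longrightarrow\quad\frac{A_2}{A_1+A_2+A_3}\ge\frac9{10}.
\end{equation}

Case 1: type (A).

Put $u=\sqrt w$ and $h=R-u$, so that $1\le u\le h$ for large $m$. Let $d=\lfloor u/(4\phi(h))\rfloor$, and let $\mu$ be uniform on $Re_1,\ldots,Re_d$, where the $e_l$ are the coordinate vectors. Then $Z_\mu=d^{-1}\sum_lL_l$ with $L_l=e^{Rz_l-R^2/2}$. Put $L^*=e^{Rh-R^2/2}=\phi(u)/\phi(h)$. The bound $\Phi(-x)\le\phi(x)/x$ gives
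\[
d\,P(z_1>h)\le1/4,\qquad d\,E[L_11\{z_1\le h\}]=d\,\Phi(-u)\le L^*/4 .
\]
The events
\[
G_l=\Big\{z_l>h,\ \sum_{l'\ne l}L_{l'}\le L^*\Big\}
\]
are disjoint. By independence and Markov's inequality, $P(G_l)\ge\Phi(-h)/2$. Since $d\ge u/(8\phi(h))$ and $\Phi(-h)\ge\phi(h)/(2h)$,
\begin{equation}\label{eqn:G}
P\Big(\bigcup_lG_l\Big)\ge\frac u{32R}.
\end{equation}
On $G_l$ we have $Z_\mu\ge L^*/d\ge4\phi(u)/u\ge e^{-u^2}=e^{-w}$, and the posterior of $\mu$ gives $Re_l$ mass at least $1/2$. If also $z_0\le-K$, then by (\ref{eqn:dominate}) the $l$th coordinate of the posterior mean of $\nu$ is at least $R/3$. Undoing the scaling,
\[
E\|\hat\zeta_m\|^2\ge\frac1m\,\Phi(-K)\,\frac u{32R}\,\frac{R^2}9=\frac{\kappa\,\Phi(-K)}{576}\,\epsilon_m^{1/2}m^{-1/4}.
\]

Case 2: type (C).

Let $a=R/(3\sqrt d)$. Under $\mu$ let the coordinates be independent, equal to $a$ with probability $3/4$ and to $-3a$ otherwise, so that they have mean zero. Keep $m$ fixed and let $d\to\infty$. With $\theta,\theta'$ drawn independently from $\mu$,
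\[
EZ_\mu^2=Ee^{\langle\theta,\theta'\rangle}=(1+O(a^4))^d\to1,
\]
and $a\max_l|z_l|\to0$ in probability. So for large $d$, with probability at least $1/2$, we have $Z_\mu\ge e^{-w}$ and the posterior of $\mu$ gives each event $\{\theta_l=a\}$ mass at least $2/3$. If also $z_0\le-K$, each of these events has mass at least $3/5$ under the posterior of $\nu$. This proves (C) with $v=(0,a,\ldots,a)/\sqrt m$, whose norm is $\kappa/6$. $\quad\Box$

The error in Case 1 comes from a rare event. To make it typical we use a spiked random matrix at the transition of \citet{bbp05}. We need the following case of \citet[Theorems 2 and 4]{bw22}. Let $z$ be an $N\times N$ GUE matrix with entries of unit variance, let $u\in\mathbb C^N$ be a unit vector, and let $v$ be a unit eigenvector for the largest eigenvalue of $z+\sqrt N\,uu^*$. Then $N^{1/3}|u^*v|^2$ converges in distribution to a nondegenerate limit. By Fatou's lemma there is $c_0>0$ such that, for large $N$,
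\begin{equation}\label{eqn:bw}
E|u^*v|^2\ge c_0N^{-1/3}.
\end{equation}

\begin{lemma}\label{lemma:gue}
For each $\kappa\in(0,1/8]$ there is $c>0$ such that an $(m,\kappa)$-block of type (B) exists for all large $m$.
\end{lemma}

\textbf{Proof.} Let $N=\lfloor\kappa^2m\rfloor$. Identify $\mathbb R^{N^2}$ with the Hermitian matrices under the trace inner product, so that the noise $z$ is a GUE matrix. Let $\mu_0$ be the law of $\sqrt N\,uu^*$ with $u$ uniform on the unit sphere of $\mathbb C^N$. Regard $Z=Z_{\mu_0}(1)$ as a function of $z$, and put $Y=\|\nabla Z(z)\|\le\sqrt N\,Z$.

For independent $u,u'$, the variable $|u^*u'|^2$ has the Beta$(1,N-1)$ law. The usual second moment computation (see, e.g., \citealp{pwbm18}) gives
\[
EZ^2=(N-1)\int_0^1e^{Nx}(1-x)^{N-2}dx\le e^2N,
\]
so $EY^2\le e^2N^2$. Let $v(x)$ be a top unit eigenvector of the matrix $x$. A Gaussian shift and (\ref{eqn:bw}) give
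\[
EY\ge E\langle\nabla Z(z),v(z)v(z)^*\rangle=\sqrt N\,E\big|u^*v(z+\sqrt N\,uu^*)\big|^2\ge c_0N^{1/6}.
\]
On the other hand,
\[
EY\le1+\int_1^{N^2}P(Y>y)\,dy+\frac{EY^2}{N^2}\le1+e^2+2\log N\,\sup_{y>0}yP(Y>y).
\]
So for large $N$ there is $y$ with $yP(Y>y)\ge c_0N^{1/6}/(4\log N)$.

Put $J=\lceil1/P(Y>y)\rceil$. Let $\mu$ be the prior on $(\mathbb R^{N^2})^J$ that picks one of the $J$ factors uniformly, draws from $\mu_0$ there, and sets the others to zero. Let $\nu\propto\delta_0+\kappa\mu$. Its posterior mass outside the origin is at most $\kappa Z_\mu(t)$, so $\nu$ is a block.

At $t=1$ the $l$th component of the posterior mean is
\[
\frac{\kappa\,\nabla Z(z^{(l)})}{J\,(1+\kappa Z_\mu(1))},
\]
where the $z^{(l)}$ are independent GUE matrices. With probability at least $1-e^{-1}-\kappa>1/2$, some $\|\nabla Z(z^{(l)})\|$ exceeds $y$ and $\kappa Z_\mu(1)\le1$. The posterior mean then has norm greater than $\kappa y/(2J)\ge\kappa c_0N^{1/6}/(16\log N)$. Dividing by $\sqrt m$ gives (B). $\quad\Box$

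We now turn to what (\ref{eqn:rate}) does imply.

\begin{theorem}\label{thm:upper}
Let $\epsilon_n\to0$, with $n\epsilon_n^2$ nondecreasing and tending to infinity. If a fixed bounded prior satisfies (\ref{eqn:rate}) at some $\beta^0\in l_2$, then

(a) $E_{\beta^0}\|\hat\beta_n-\beta^0\|^2=O(\epsilon_n^2)+o(\epsilon_n^{1/2}n^{-1/4})$;

(b) $\|\hat\beta_n-\beta^0\|=O_P(\epsilon_n+n^{-1/4})$;

(c) $\|\tilde\beta_n-\beta^0\|=O_P(\epsilon_n)$ and $E_{\beta^0}\|\tilde\beta_n-\beta^0\|^2\to0$;

(d) $n^{-1}\sum_{n/2<k\le n}E_{\beta^0}\|\hat\beta_k-\beta^0\|^2=O(\epsilon_n^2)$.

These bounds are uniform over any bounded set of $\beta^0$ on which (\ref{eqn:rate}) holds uniformly.
\end{theorem}

\textbf{Proof.} Translate so that $\beta^0=0$, and let $\Pi$ be concentrated on $\{\|\theta\|\le r\}$. Throughout, $n$ is large.

\emph{Gaussian identities.} Let $\nu$ be any prior on $\{\|\theta\|\le r\}$. Put $F_\nu(t)=\log Z_\nu(t)$, let $\hat\theta_\nu(t)$ be the posterior mean, and put $Q_\nu(t)=E\|\hat\theta_\nu(t)\|^2$. We use the same $z$ for all $t$, and take gradients in $z$ along $l_2$. By Jensen's inequality $Z_\nu(t)$ and $1/Z_\nu(t)$ have all moments, locally uniformly in $t$, which justifies the differentiations below.

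We have $\nabla F_\nu(t)=\sqrt t\,\hat\theta_\nu(t)$. Also,
\begin{equation}\label{eqn:convex}
b\mapsto F_\nu(b^2)+b^2r^2/2\quad\mbox{is convex on }[0,\infty),
\end{equation}
because each exponent $b\langle\theta,z\rangle+b^2(r^2-\|\theta\|^2)/2$ is convex. Let $V_\nu(t)$ be the derivative of $F_\nu(b^2)$ at $b=\sqrt t$. It is the posterior average of $\langle\theta,z\rangle-\sqrt t\|\theta\|^2$.

If $\pi(\theta)$ is the posterior $\nu$-density, its derivative in $z$ in the direction $\theta$ is $\sqrt t\,\pi(\theta)\langle\theta,\theta-\hat\theta_\nu(t)\rangle$. Let $\psi(z)$ be bounded with bounded gradient. Integrating $E[\psi\,\pi(\theta)\langle\theta,z\rangle]$ by parts and then integrating over $\theta$, we get
\begin{equation}\label{eqn:ibp}
\sqrt t\,E[\psi\|\hat\theta_\nu(t)\|^2]=E\langle\nabla\psi,\hat\theta_\nu(t)\rangle-E[\psi V_\nu(t)].
\end{equation}
The case $\psi=1$ gives
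\begin{equation}\label{eqn:verdu}
EF_\nu(t)=-\frac12\int_0^tQ_\nu(x)\,dx .
\end{equation}
This is a case of the mismatched estimation formula of \citet{verdu10}. Convexity and integration by parts are used in the same way in spin glass theory \citep{talagrand11}.

By (\ref{eqn:convex}) and (\ref{eqn:verdu}), $\sqrt t\,(r^2-Q_\nu(t))$ is nondecreasing. Since $\sqrt{k/t}-1\le(k-t)/(2t)$, it follows that
\begin{equation}\label{eqn:slow}
Q_\nu(t)\ge Q_\nu(k)-r^2(k-t)/k,\qquad k/2\le t\le k .
\end{equation}

\emph{The posterior mass of a ball.} Let $\rho=2M\epsilon_n$ and $U=\{\|\theta\|\le\rho\}$. By (\ref{eqn:rate}), $\Pi(U)>0$. Quantities without a subscript refer to $\Pi$, and those with subscript $U$ to $\Pi$ conditioned on $U$. Put
\[
D(t)=-\log\Pi(U|X^t)=F(t)-F_U(t)-\log\Pi(U)\ge0,\qquad g(t)=ED(t).
\]
For integers $k\in[n/4,n]$ we have $M\epsilon_k\le\rho$. So (\ref{eqn:rate}) provides positive numbers $\delta=\delta_n\to0$ with $P(D(k)>1)\le\delta$ for all these $k$. By (\ref{eqn:verdu}),
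\begin{equation}\label{eqn:g}
g(t)-g(t')=\frac12\int_t^{t'}(Q-Q_U),\qquad0\le Q_U\le\rho^2 .
\end{equation}
Combining this with (\ref{eqn:slow}) and $4r^2/n\le\rho^2$, we get for the same $k$
\begin{equation}\label{eqn:step}
Q(k)/2-\rho^2\le g(k-1)-g(k)\le r^2/2 .
\end{equation}

The key estimate is that, for all integers $k\in[n/3,n]$,
\begin{equation}\label{eqn:key}
g(k)\le G:=4+r^2+7\rho\sqrt{\delta n}=o(\sqrt n\,\epsilon_n).
\end{equation}
To prove it, suppose that $g(k)\ge G$ for an integer $k\in[n/4,n]$. The Gaussian Poincar\'e inequality gives
\[
\mathrm{Var}\,D(k)\le kE\|\hat\theta(k)-\hat\theta_U(k)\|^2\le2n(Q(k)+\rho^2).
\]
By the Cauchy--Schwarz inequality,
\[
g(k)\le1+E[D(k)1\{D(k)>1\}]\le1+\delta g(k)+\sqrt{\delta\,\mathrm{Var}\,D(k)} .
\]
As $g(k)\ge4$ and $\delta\le1/4$, these give $g(k)^2\le8\delta n(Q(k)+\rho^2)$. Then (\ref{eqn:step}) yields
\[
g(k-1)-g(k)\ge\frac{g(k)^2}{16\delta n}-\frac32\rho^2\ge\frac{g(k)^2}{32\delta n},
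\]
and also $g(k-1)\le2g(k)$. Hence $g(k-1)\ge G$ and
\[
\frac1{g(k)}-\frac1{g(k-1)}\ge\frac1{64\delta n}.
\]
Starting from $k\ge n/3$, we can repeat this step at least $n/12$ times. Summing gives $1/4\ge1/g(k)\ge1/(768\delta)$, which is false for large $n$. This proves (\ref{eqn:key}).

\emph{Proof of (a) and (d).} Let $h=\lceil\sqrt{nG}\rceil\le n/2$. By (\ref{eqn:key}), (\ref{eqn:g}) and (\ref{eqn:slow}),
\[
G\ge g(n-h)-g(n)\ge\frac h2\Big(Q(n)-\frac{r^2h}n-\rho^2\Big).
\]
So $Q(n)\le\rho^2+C\sqrt{G/n}$, which is (a). Summing (\ref{eqn:step}) gives $\sum_{n/2<k\le n}Q(k)\le2G+2n\rho^2$, which is (d).

\emph{Proof of (b).} Let $k=n-\lceil\sqrt n\rceil$ and $l=\lceil\rho^{-2}\rceil=o(n)$. With $z'$ an independent copy of $z$, put
\[
z^-=\sqrt{1-l/k}\;z+\sqrt{l/k}\;z',\qquad z^+=\sqrt{l/k}\;z-\sqrt{1-l/k}\;z'.
\]
These are independent white noises, and $\sqrt k\,z=\sqrt{k-l}\,z^-+\sqrt l\,z^+$. Let $S$ be the event that $D(k-l)$, computed from $z^-$, is at most $1$. Then $P(S)\ge1-\delta$. We apply (\ref{eqn:ibp}) with $\psi(z)=P(S|z)$.

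The Cameron--Martin formula gives $\nabla\psi=\sqrt{(k-l)/l}\;E[1_Sz'|z]$. By Bessel's inequality,
\begin{equation}\label{eqn:grad}
\|\nabla\psi\|^2\le n\rho^2\psi .
\end{equation}
The posterior at size $k$ is obtained from the posterior at size $k-l$ with noise $z^-$ by an update of size $l$ with noise $z^+$. Applying (\ref{eqn:g}) to this update, conditionally on $z^-$, we get
\begin{equation}\label{eqn:cond}
E[\psi D(k)]=E[1_SD(k)]\le1+l\rho^2/2\le2 .
\end{equation}

Let $\Delta=\sqrt n-\sqrt k\in[1/2,1]$. The tangent inequality for (\ref{eqn:convex}) at $b=\sqrt n$, together with $D(n)\ge0$, gives
\[
-V(n)\le\frac{F(k)-F(n)}\Delta+\frac{r^2\Delta}2\le2D(k)+\frac{F_U(k)-F_U(n)}\Delta+r^2 .
\]
For the conditioned prior, (\ref{eqn:convex}) holds with $\rho$ in place of $r$. The slope of any chord is at least the derivative at $0$, which is $\langle\hat\theta_U(0),z\rangle$. Therefore
\[
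\frac{F_U(k)-F_U(n)}\Delta\le|\langle\hat\theta_U(0),z\rangle|+\sqrt n\,\rho^2 .
\]
With (\ref{eqn:cond}) and $\|\hat\theta_U(0)\|\le\rho$, this gives $-E[\psi V(n)]\le C+\sqrt n\,\rho^2$.

Put $x=E[\psi\|\hat\theta(n)\|^2]$. Then (\ref{eqn:ibp}) and (\ref{eqn:grad}) give $x\le\rho\sqrt x+\rho^2+Cn^{-1/2}$, so $x\le3\rho^2+Cn^{-1/2}$. Part (b) follows, since $P(\|\hat\theta(n)\|^2>y)\le\delta+x/y$ for every $y>0$.

\emph{Proof of (c).} This is a truncated form of the argument in \citet{lian07}. Suppose that $\Pi(U|X^n)\ge3/4$, which has probability tending to one. For each coordinate $i$, the set $U\cap\{|\theta_i|\ge|\tilde\beta_{n,i}|\}$ has posterior mass at least $1/4$. So $\tilde\beta_{n,i}^2\le4\int_U\theta_i^2\,d\Pi(\theta|X^n)$, and summing gives $\|\tilde\beta_n\|\le2\rho$. Without the truncation, the same argument shows that for all data
\begin{equation}\label{eqn:median}
\|\tilde\beta_n\|^2\le2\int\|\theta\|^2d\Pi(\theta|X^n)\le2r^2 .
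\end{equation}
This proves (c).

All bounds depend on $\beta^0$ only through $r$, $M$ and $\delta_n$, which gives the uniformity. $\quad\Box$

Finally we return to the priors of \citet{lian07}. Under the first, the $\beta_{jk}$ are independent with laws $\pi_jN(0,a_j^2)+(1-\pi_j)\delta_0$, where $a_j^2\asymp2^{-\alpha j}$. Under the second, they are independent $N(0,2^{-\alpha j})$ up to a random level and zero above it. For $1\le p<2$ he takes $\alpha=2s'+1$, where $s'=s+1/2-1/p$, and his rate is $n^{-s'/\alpha}\log n$. His proofs restrict these priors to a Besov ball or an $l_2$ ball, so the posterior is no longer explicit.

\begin{corollary}\label{cor}
Let $0<\lambda<1/2$ and $\epsilon_n=n^{-\lambda}$.

(i) If a fixed bounded prior satisfies (\ref{eqn:rate}) at $\beta^0$, then $\Pi(\|\beta-\beta^0\|\le2M\epsilon_n)\ge e^{-Cn\epsilon_n^2}$ for all large $n$.

(ii) If in addition $\Pi(\Theta)=1$ and $\lambda\le s/(2s+1)$, then the posterior mean and median both have mean squared error $O(\epsilon_n^2)$ at $\beta^0$.

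(iii) Let $1\le p<2$ and $\alpha=2s'+1$. Let $\Pi$ be either of the two priors above, restricted to a bounded set of positive mass. There is $\beta^0\in\Theta$ at which (\ref{eqn:rate}) fails for every $\lambda>s'/\alpha$.
\end{corollary}

\textbf{Proof.} (i) We keep the notation of the last proof. By (\ref{eqn:g}) and (\ref{eqn:key}), $\int_{\lfloor n/2\rfloor}^nQ\le Cn^{1-2\lambda}$. Halving repeatedly gives $\int_0^nQ\le Cn^{1-2\lambda}$. Since $EF_U(n)\le0$,
\[
\log\Pi(U)=EF(n)-EF_U(n)-g(n)\ge-\frac12\int_0^nQ-G\ge-Cn\epsilon_n^2 .
\]

(ii) By (i) and the covering bound for $\Theta$, Lemma \ref{lemma:test} applies with $\epsilon$ a large multiple of $\epsilon_n$. So the posterior second moment about $\beta^0$ has expectation $O(\epsilon_n^2)$. Use Jensen's inequality for the mean and (\ref{eqn:median}) for the median.

(iii) Let $\beta^0_{j0}=(B/2)(j+1)^{-2}2^{-js'}$, with all other coefficients zero, so that $\beta^0\in\Theta$. Put $x_j=\beta^0_{j0}/2$. For either prior there is $c>0$ with
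\[
\Pi(\|\beta-\beta^0\|\le x_j)\le\Pi(|\beta_{j0}|\ge x_j)\le C\exp(-c\,2^{\alpha j}x_j^2).
\]
Suppose (\ref{eqn:rate}) holds. Apply (i) with the smallest $n$ for which $2M\epsilon_n\le x_j$, so that $n\asymp x_j^{-1/\lambda}$ and $nx_j^2\to\infty$. Comparing the two bounds gives $2^{\alpha j}\le Cn\le Cj^{2/\lambda}2^{js'/\lambda}$ for all large $j$. Hence $\lambda\le s'/\alpha$. $\quad\Box$

\section{Discussion}\label{sec:discussion}

For fixed bounded priors, Theorems \ref{thm:lower} and \ref{thm:upper} determine what a minimax posterior rate on a Besov ball says about mean squared error. The mean is guaranteed the exponent $\min\{2s/(2s+1),\,(4s+1)/(8s+4)\}$ and no better one, and the median is guaranteed only consistency. A lower bound on the risk of either estimator along a subsequence of sample sizes therefore need not pass to the posterior. Our example is artificial and is not concentrated on the Besov ball. By Corollary \ref{cor}(ii), no fixed prior concentrated on the ball can replace it, so the restriction made in the proofs of \citet{lian07} is enough to make his principle valid at polynomial rates no faster than the minimax one.

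The bounds for the mean in Theorem \ref{thm:upper} need the prior to be fixed. To see this, use Case 1 of Lemma \ref{lemma:rem} with $m=n$, $R=\sqrt n$ and $u=h=R/2$, and take the prior proportional to $\delta_0+\eta_n(d/L^*)\mu$, where $\eta_n\to0$. In the original scale it is concentrated on the unit ball. Under the truth $0$, the bound $\phi(h+x)\le\phi(h)e^{-hx}$ shows that the expected posterior mass outside the origin is at most $d\,E\min(1,\eta_nL_1/L^*)\le\sqrt{\eta_n}$. So (\ref{eqn:rate}) holds at every rate. Yet by (\ref{eqn:G}), for large $n$ the posterior mean has norm at least $\eta_n/3$ with probability at least $1/64$.

For convergence of the mean in probability our results do not match. The extra error is $O_P(n^{-1/4})$, and it can be nearly as large as $n^{-1/3}$. We do not know whether the mean inherits the minimax rate in probability when $1/2<s\le1$. The proofs rely on Gaussian identities and on the $l_2$ loss, and we make no claim for other models or losses.

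\end{document}
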